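\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dW}{d_{\mathrm W}}

\title{\bf Asymptotic normality of nested sampling in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central limit theorem of Chopin and Robert for nested sampling concerns a fixed, smooth and truncated integral, with a number $N$ of live points that tends to infinity. We let the prior, the likelihood, the dimension $d$ and $N$ vary together, and find a necessary and sufficient condition for the log-evidence error to be asymptotically Gaussian with their variance. The condition involves no smoothness and can hold with a single live point. Whenever it holds, the variance can be estimated from the same run. For Gaussian priors and log-concave likelihoods, we obtain a rate of convergence that is free of the dimension. For product models, the Wasserstein distance to the Gaussian limit is of exact order $\min\{N^{-1/2},(Nd)^{-1/6}\}$. We also exhibit a log-concave model with a uniform prior for which the limit theorem holds if and only if $N/d^{1/2}\to\infty$.
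\end{abstract}

\section{Introduction}

Nested sampling (Skilling, 2006) estimates the evidence
\[
Z=\int L(\theta)\,\pi(\mathrm d\theta)
\]
of a model with prior $\pi$ and likelihood $L$ by moving $N$ live points through the level sets of $L$. The estimate $\hZ$ is usually reported with a Gaussian error bar on $\log\hZ$ of size about $(H/N)^{1/2}$, where $H$ is the Kullback--Leibler divergence of the posterior from the prior.

This paper determines when the Gaussian approximation is valid. Convergence of $\hZ$ was studied by Evans (2007) and Skilling (2009). Chopin \& Robert (2010, Theorem~1) proved asymptotic normality as $N\to\infty$ for a fixed model, with the integral truncated at a fixed prior mass, when the quantile function of the likelihood has two bounded continuous derivatives. Keeton (2011) and Fowlie et al.\ (2022) examined variance formulae. Walter (2017) removed the truncation by means of a Poisson representation. He showed that slightly different weights give an unbiased estimator, with finite variance for large $N$ as soon as $L$ has a moment of order above one, and gave a central limit theorem for averages of independent runs. When $L$ is an indicator function, the error is a function of one Poisson variable (Guyader et al., 2011). For related splitting and sequential Monte Carlo algorithms, see Br\'ehier et al.\ (2015), C\'erou \& Guyader (2016) and Salomone et al.\ (2018).

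Apart from the indicator case, these limit theorems keep the model fixed, so that $N$ is eventually much larger than $H$. Yet $H$ is typically proportional to the dimension $d$, and a prescribed accuracy on $\log Z$ calls for $N$ proportional to $d$. The error is then not small, and the usual linearisation is no longer justified.

Our main result is an integral test that is necessary and sufficient for the central limit theorem along an arbitrary sequence of models and values of $N$. It implies the theorem of Chopin \& Robert (2010), without their differentiability assumptions. We then bound the distance to the Gaussian distribution for every $N\geq1$. The bound is free of the dimension for Gaussian priors and log-concave likelihoods, and its order is attained by product models. As in Chopin \& Robert's theorem, simulation from the constrained prior is assumed to be exact throughout.

\section{Nested sampling: A Poisson description}

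\subsection{Principle}

We assume that $0<Z<\infty$, that $L$ is not almost surely constant, and that
\[
H=E^\pi\{(L/Z)\log(L/Z)\}<\infty .
\]
The algorithm starts with $N$ independent draws from $\pi$. Iteration $i$ removes the live point of lowest likelihood, records this likelihood as $\varphi_i$, and adds an independent draw from $\pi$ conditioned to rank above the removed point. Ties are broken by independent uniform labels. With $x_i=\exp(-i/N)$, the estimates are
\[
\hZ_j=\sum_{i=1}^j(x_{i-1}-x_i)\varphi_i,\qquad \hZ=\lim_{j\to\infty}\hZ_j\in(0,\infty].
\]
We study the complete sum $\hZ$. If a bound $L\leq L^\star$ is known, one may stop at the first $j$ such that $x_jL^\star\leq\hZ_j/N$. This changes $\log\hZ$ by at most $1/N$, which is negligible in all the limit theorems for $\log\hZ$ below.

Let $\varphi$ be the nonincreasing function on $(0,1)$ whose value at a uniform variable has the prior distribution of $L(\theta)$, so that $Z=\int_0^1\varphi(x)\dd x$. The depth of a point is minus the logarithm of the prior mass ranked above it. A point of depth $t$ has likelihood $\psi(t)=\varphi(e^{-t})$ almost surely; we take $\psi$ right-continuous, with $\psi(0-)=0$. Under the prior, depth is standard exponential. By lack of memory, the depths $T_1<T_2<\cdots$ of the removed points form a Poisson process of rate $N$. We write
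\[
M(t)=\#\{i:T_i\leq t\},\qquad Y(t)=t-M(t)/N .
\]

\subsection{Depth and the posterior distribution}

The model enters the distribution of $\hZ/Z$ only through the probability measure
\[
\mu(\mathrm dt)=Z^{-1}e^{-t}\dd\psi(t)\qquad(t\geq0).
\]
Let $S$ and $S'$ be independent with distribution $\mu$. Put $\av f=\int f\dd\mu$, $G(t)=\pr(S\geq t)$ and
\[
v=E\{\min(S,S')\}=\int_0^\infty G(t)^2\dd t,\qquad s=(v/N)^{1/2}.
\]
A change of variables shows that $v=V_0/Z^2$, where
\[
V_\eps=-\int_{(\eps,1)^2}xx'\log(x\vee x')\dd\varphi(x)\dd\varphi(x')
\]
is the asymptotic variance of Chopin \& Robert (2010) for truncation point $\eps$. We denote by $\dW(X)$ the Wasserstein distance from the distribution of $X$ to $\mathcal N(0,1)$, that is, the supremum of $|Ef(X)-Ef(\xi)|$ over 1-Lipschitz functions $f$, with $\xi\sim\mathcal N(0,1)$.

\begin{lemma}\label{lem:rep}
The posterior distribution of depth is that of $T=S+\mathcal E$, with $\mathcal E$ an independent standard exponential variable, and $0<v\leq E(S)<\infty$. Almost surely, $\hZ/Z=\av{e^Y}$. The variable $\av Y$ has mean zero and variance $s^2$, and $\dW(\av Y/s)\leq(Nv)^{-1/2}$.
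\end{lemma}

The proof is in Appendix 1. The representation of $\hZ$ is that of Walter (2017), written in terms of depth.

\section{A necessary and sufficient condition for the central limit theorem}

The error on the logarithmic scale splits into two terms,
\begin{equation}\label{eq:dec}
W=\log\hZ-\log Z=\av Y+\Delta,\qquad \Delta=\log\av{e^{Y-\av Y}} .
\end{equation}
The first is linear in the Poisson process and is asymptotically Gaussian when $Nv\to\infty$. The second is nonnegative by Jensen's inequality. It is large when the algorithm overestimates the prior mass at some depth by enough to offset the small weight that $\mu$ gives to that depth. To compare these two effects, define
\[
q(u)=\pr(|S-v|\geq u),\qquad
h(u)=\Big(\frac Nu\Big)^{1/2}\log\Big\{1+\frac{s\wedge1}{q(u)}\Big\},
\]
with $h(u)=\infty$ if $q(u)=0$. Let $\chi(h)=(1+h^2)^{1/2}\exp(-h^2/2)$, a decreasing function with $\chi(\infty)=0$.

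In the next theorem, the parameter space, $\pi$, $L$ and $N$ all depend on an index that tends to infinity and is omitted from the notation.

\begin{theorem}\label{thm:main}
Suppose that $Nv\to\infty$. Then $(N/v)^{1/2}(\log\hZ-\log Z)$ converges in distribution to $\mathcal N(0,1)$ if and only if
\begin{equation}\label{eq:test}
\int_{\delta(N+v)}^\infty\chi\{h(u)\}\,\frac{\mathrm du}{u}\longrightarrow0\quad\text{for every }\delta>0 .
\end{equation}
In that case $\hat v/v\to1$ in probability, where
\[
\hat v=\frac1{N\hZ^2}\sum_{i\geq1}\Big\{\sum_{k>i}(x_{k-1}-x_k)(\varphi_k-\varphi_i)\Big\}^2 ,
\]
so that the limit also holds with $\hat v$ in place of $v$.
\end{theorem}

The proof occupies Appendices 2 and 3. Condition \eqref{eq:test} has the form of the Kolmogorov--Petrovsky--Erd\H os test for upper functions (Erd\H os, 1942), of which we prove the quantitative version that we need.

Since $q$ is nonincreasing, \eqref{eq:test} forces $h\{\delta(N+v)\}\to\infty$ for every $\delta>0$. Hence, when $N=O(v)$, the central limit theorem requires
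\begin{equation}\label{eq:conc}
S/v\to1\quad\text{in probability}.
\end{equation}
It therefore fails in this regime if the posterior gives non-vanishing weight to two phases at different multiples of $v$. In the other direction, \eqref{eq:test} holds whatever the shape of the likelihood if $N\to\infty$ and $\log(L^\star/Z)=o(N)$. Indeed $G(t)\leq L^\star e^{-t}/Z$, so that $v=o(N)$, and $s\geq1/N$ eventually; thus $h(u)\geq(Nu)^{1/2}/2$ for all $u\geq\delta N$, eventually.

For a fixed model, the theorem takes the following form, proved in Appendix 4.

\begin{corollary}\label{cor:fixed}
Fix $\pi$ and $L$, and let $N\to\infty$.

{\rm(i)} The variable $N^{1/2}(\hZ-Z)$ converges in distribution to $\mathcal N(0,V_0)$ if and only if
\[
\int_1^\infty\exp[-K\{\log G(t)\}^2/t]\,\frac{\mathrm dt}t<\infty\quad\text{for some }K>0 .
\]
This is so whenever $E^\pi(L^{1+\lambda})<\infty$ for some $\lambda>0$.

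{\rm(ii)} If $\varphi$ is continuous at $\eps\in(0,1)$ and $j=\lceil N\log(1/\eps)\rceil$, then $N^{1/2}\{\hZ_j-\int_\eps^1\varphi(x)\dd x\}$ converges in distribution to $\mathcal N(0,V_\eps)$.
\end{corollary}

Part (ii) is the conclusion of Chopin \& Robert's Theorem 1, with continuity at one point in place of two bounded derivatives.

\section{Properties of the Gaussian approximation}

\subsection{Rate of convergence}

Because $\Delta\geq0$, its $L^1$ norm is the bias $E(W)$. Lemma~\ref{lem:rep} and \eqref{eq:dec} thus give, for every model and every $N$,
\begin{equation}\label{eq:sandwich}
E(W)/s\;\leq\;\dW(W/s)\;\leq\;E(W)/s+(Nv)^{-1/2}.
\end{equation}
We control the bias through the posterior fluctuations of $\ell=\log\{L(\theta)/Z\}$, whose posterior mean is $H$. Suppose that, for some $\sigma\geq1$,
\begin{equation}\label{eq:B}
\log E^{\rm post}[\exp\{\lambda(\ell-H)\}]\leq\sigma^2\lambda^2\qquad(|\lambda|\leq1/2).
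\end{equation}

\begin{theorem}\label{thm:rate}
Under \eqref{eq:B}, $|v-H|\leq31\sigma$ and, for all $N\geq1$,
\[
0\leq E(W)\leq44\min\Big\{\frac\sigma N,\Big(\frac\sigma N\Big)^{2/3}\Big\},\qquad
\dW(W/s)\leq45\,\frac{\min\{\sigma,(N\sigma^2)^{1/3}\}}{(Nv)^{1/2}} .
\]
\end{theorem}

The proof is given in Appendix 5. The exponent $2/3$ comes from the same scaling as the maximum of a Brownian motion with parabolic drift (Chernoff, 1964).

\subsection{Impact of dimensionality}

Condition \eqref{eq:B} can be checked in three broad settings. A log-concave likelihood is allowed to vanish outside a convex set.

\begin{lemma}\label{lem:B}
Condition \eqref{eq:B} holds

{\rm(i)} with $\sigma^2=\max(1,H)$, if $\pi$ is Gaussian on $\mathbb R^d$ and $L$ is log-concave;

{\rm(ii)} with $\sigma^2=d$, if $\pi$ is uniform on a convex body in $\mathbb R^d$ and $L$ is log-concave;

{\rm(iii)} with $\sigma^2=\sigma_1^2d$, where $\sigma_1$ does not depend on $d$, if $\pi=\pi_1^{\otimes d}$, $L(\theta)=\prod_{k=1}^dL_1(\theta^{(k)})$ and $E^{\pi_1}(L_1^{3/2})<\infty$.
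\end{lemma}

Parts (i) and (ii) follow from known concavity properties, for which see Chen (2023) and Fradelizi et al.\ (2016) respectively; Appendix 6 recalls the arguments. In case (i), $\sigma^2\leq\max(1,v+31\sigma)$, so that $\sigma\leq32v^{1/2}$ when $v\geq1$. Theorem~\ref{thm:rate} then yields a bound in which the dimension does not appear.

\begin{corollary}\label{cor:gauss}
There is an absolute constant $C$ such that, for every $d$, every Gaussian prior on $\mathbb R^d$, every log-concave likelihood with $v\geq1$, and every $N\geq1$,
\[
\dW(W/s)\leq C\min\{N^{-1/2},(Nv)^{-1/6}\}.
\]
\end{corollary}

This covers probit, logistic and Poisson regression under Gaussian priors, with any design and any numbers of observations and covariates. If $H\to\infty$, then $v/H\to1$, and $(N/H)^{1/2}W$ is asymptotically standard Gaussian whatever the behaviour of $N$.

The next result, proved in Appendix 7, shows that neither term of the minimum can be improved. We write $a\asymp b$ when $a/b$ lies between two positive constants that depend only on $(\pi_1,L_1)$.

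\begin{theorem}\label{thm:sharp}
In the setting of Lemma~\ref{lem:B}{\rm(iii)}, suppose that $\log L_1$ has positive posterior variance, and let $H_1$ be the value of $H$ for $d=1$. Then $v/d\to H_1>0$, and there is $d_0$ such that, for all $d\geq d_0$ and all $N\geq1$,
\[
E(W)\asymp\min\Big(\frac{d^{1/2}}N,\frac{d^{1/3}}{N^{2/3}}\Big),\qquad
\dW(W/s)\asymp\min\{N^{-1/2},(Nd)^{-1/6}\}.
\]
\end{theorem}

Chopin \& Robert (2010, \S\,4.2) conjectured that the asymptotic variance divided by $d$ converges in product models. The first assertion confirms this for the relative variance of the complete sum, under the stated moment condition.

\section{Two examples}

\subsection{A Gaussian example}

The toy model of Chopin \& Robert (2010, \S\,4.2) has prior $\mathcal N_d\{0,I_d/(4\pi)\}$ and likelihood $L(\theta)=2^{d/2}\exp(-2\pi\|\theta\|^2)$, where $\pi$ is here the numerical constant. Then $Z=1$ and $H_1=(\log2)/2-1/4$. Both Corollary~\ref{cor:gauss} and Theorem~\ref{thm:sharp} apply, so the order of the bound in the corollary is attained. For $N\sim H_1d/\eta^2$ with $\eta$ fixed, $\log\hZ$ converges to $\mathcal N(0,\eta^2)$ as $d\to\infty$. This is the regime that underlies their cost estimate $O(d^3/\eta^2)$, and a theorem for fixed $d$ does not reach it. For $N=1$, $(H_1d)^{-1/2}\log\hZ$ converges to $\mathcal N(0,1)$, at the exact rate $d^{-1/6}$.

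\subsection{A truncated Gaussian example}

The Gaussian prior in Corollary~\ref{cor:gauss} cannot be replaced by a general log-concave one. Let $\pi$ be uniform on the unit ball of $\mathbb R^d$, let $L(\theta)=\exp(-d\|\theta\|^2/2)$, and let $d\to\infty$. Depth equals $-d\log\|\theta\|$, so $T/d^{1/2}$ has density proportional to
\[
\exp\{-(d/2)(e^{-2x/d^{1/2}}-1+2x/d^{1/2})\}\qquad(x>0).
\]
This function decreases to $\exp(-x^2)$ as $d$ increases, and has an exponential tail for $d=1$. Hence $S/d^{1/2}$ converges, with its moments, to a half-normal variable, and $v/d^{1/2}$ has a positive limit.

If $N/d^{1/2}\to\infty$, Lemma~\ref{lem:B}(ii) and Theorem~\ref{thm:rate} give $\dW(W/s)=O(d^{1/4}N^{-1/2})\to0$. If $N=O(d^{1/2})$ along a subsequence, then $N=O(v)$ and \eqref{eq:conc} fails along it. The central limit theorem therefore holds if and only if $N/d^{1/2}\to\infty$.

\section{Discussion}

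Nested sampling has a Gaussian error for two different reasons. When $N$ is large compared with the depth of the problem, the estimator can be linearised. When it is not, the posterior must be concentrated around one depth, and the error is essentially that of a single Poisson count. Condition \eqref{eq:test} covers both situations and the transition between them.

The necessity in Theorem~\ref{thm:main} refers to the centring $\log Z$ and the scale $(v/N)^{1/2}$; we have not classified the limits under other normalisations. Our rates are in Wasserstein distance, and we have not shown that the same orders hold in Kolmogorov distance. Finally, the proofs use the Poisson structure of exact constrained simulation, and do not cover implementations based on Markov chain Monte Carlo or on fitted regions.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Borell, C. (2000). Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12, 49--71.

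Bou\'e, M. \& Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Prob.} 26, 1641--59.

Br\'ehier, C.-E., Gouden\`ege, L. \& Tudela, L. (2015). Central limit theorem for adaptative multilevel splitting estimators in an idealized setting. arXiv:1501.01399.

C\'erou, F. \& Guyader, A. (2016). Fluctuation analysis of adaptive multilevel splitting. \emph{Ann. Appl. Prob.} 26, 3319--80.

Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint.

Chernoff, H. (1964). Estimation of the mode. \emph{Ann. Inst. Statist. Math.} 16, 31--41.

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. \emph{Proc. Am. Math. Soc.} 121, 245--51.

Chopin, N. \& Robert, C. P. (2010). Properties of nested sampling. \emph{Biometrika} 97, 741--55.

Erd\H os, P. (1942). On the law of the iterated logarithm. \emph{Ann. Math.} 43, 419--36.

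Evans, M. (2007). Discussion of Nested sampling for Bayesian computations, by J. Skilling. In \emph{Bayesian Statistics 8}. Oxford University Press.

Fowlie, A. et al. (2022). Nested sampling statistical errors. arXiv:2211.03258.

Fradelizi, M., Madiman, M. \& Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 45--60. Birkh\"auser.

Guyader, A., Hengartner, N. \& Matzner-L\o ber, E. (2011). Simulation and estimation of extreme quantiles and extreme probabilities. \emph{Appl. Math. Optimiz.} 64, 171--96.

Keeton, C. R. (2011). On statistical uncertainty in nested sampling. \emph{Mon. Not. R. Astron. Soc.} 414, 1418--26.

Koml\'os, J., Major, P. \& Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahr. verw. Geb.} 32, 111--31.

Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. \emph{Stoch. Proces. Appl.} 6, 223--40.

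Peccati, G., Sol\'e, J. L., Taqqu, M. S. \& Utzet, F. (2010). Stein's method and normal approximation of Poisson functionals. \emph{Ann. Prob.} 38, 443--78.

Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--60.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math.} 34, 335--43.

Salomone, R., South, L. F., Drovandi, C. C. \& Kroese, D. P. (2018). Unbiased and consistent nested sampling via sequential Monte Carlo. arXiv:1805.03924.

Skilling, J. (2006). Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} 1, 833--59.

Skilling, J. (2009). Nested sampling's convergence. \emph{AIP Conf. Proc.} 1193, 277--91.

Walter, C. (2017). Point process-based Monte Carlo estimation. \emph{Statist. Comp.} 27, 219--36.
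\par}

\appendix
\section*{Appendix 1}
\subsection*{Proof of Lemma \ref{lem:rep}}

In the appendices, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ applied to a function is the norm of $L^2(0,\infty)$, $\bar\Phi$ is the standard Gaussian survival function, and $g(y)=e^y-1-y\geq0$. By \eqref{eq:dec},
\begin{equation}\label{eq:gap}
\Delta=\log\{1+\av{g(Y-\av Y)}\}.
\end{equation}

The posterior density of depth is $e^{-t}\psi(t)/Z=\int_{[0,t]}e^{-(t-r)}\mu(\mathrm dr)$, which is the density of $S+\mathcal E$. The entropy inequality gives $E(T)/2\leq H+\log\int_0^\infty e^{t/2}e^{-t}\dd t<\infty$. Also $v>0$, because $\psi$ is not constant. By Tonelli's theorem,
\[
\hZ=\int\sum_{i}(x_{i-1}-x_i)1(T_i\geq t)\dd\psi(t)=\int e^{-M(t)/N}\dd\psi(t)=Z\av{e^Y},
\]
since almost surely no $T_i$ is an atom of $\mathrm d\psi$. As $E(S)<\infty$, Fubini's theorem gives $\av Y=-N^{-1}\int G(t)\{\mathrm dM(t)-N\dd t\}$, which has mean zero and variance $v/N$. Finally, Corollary 3.4 of Peccati et al.\ (2010) states that a compensated Poisson integral of unit variance is within Wasserstein distance of $\mathcal N(0,1)$ at most the integral of the absolute cube of its integrand against the intensity. Thus, for $|f|\leq1$ and $0<\|f\|<\infty$,
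\begin{equation}\label{eq:stein}
\dW\Big[\frac{\int f(t)\{\mathrm dM(t)-N\dd t\}}{N^{1/2}\|f\|}\Big]\leq\frac1{N^{1/2}\|f\|}.
\end{equation}
Take $f=-G$.

\section*{Appendix 2}
\subsection*{Two lemmas on boundary crossing}

A boundary is a nondecreasing, left-continuous function $\beta$ with values in $[0,\infty]$. In this appendix, $h=h(x)$ stands for $\beta(x)/x^{1/2}$, $B$ is a standard Brownian motion, and
\[
I(\delta,\beta)=\int_\delta^\infty\chi\{\beta(x)/x^{1/2}\}\,\frac{\mathrm dx}x .
\]
The classical test assumes that $h$ is monotone, which we cannot do.

\begin{lemma}\label{lem:BM}
There are absolute constants $c$ and $C$ such that, for every boundary on $[\delta/2,\infty)$,
\[
c\min\{1,I(\delta,\beta)\}\leq\pr\{B(x)\geq\beta(x)\text{ for some }x\geq\delta\}\leq C\,I(\delta/2,\beta).
\]
\end{lemma}

\begin{proof}
It suffices to treat crossings in $[\delta,a]$ and let $a\to\infty$. Put $I_a=\int_\delta^a\chi(h)\dd x/x$ and
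\[
O=\int_\delta^a(1+h^2)1\{B(x)\geq\beta(x)\}\dd x/x,
\]
the integrand being zero where $\beta=\infty$. Mills' ratio gives $cI_a\leq E(O)\leq CI_a$.

The variables $B(x)/x^{1/2}$ and $B(x')/x'^{1/2}$ have correlation $\rho=\{(x\wedge x')/(x\vee x')\}^{1/2}$. By the identity of Plackett (1954), the covariance of the indicators at $x$ and $x'$ is the integral over $r\in(0,\rho)$ of the standard bivariate Gaussian density with correlation $r$, evaluated at $(h,h')=\{h(x),h(x')\}$. This density is at most
\[
(1-r)^{-1/2}\exp[-(h^2+h'^2)/\{2(1+r)\}].
\]
For given $x$, the set $\{x':\rho\geq r\}$ has measure $4\log(1/r)$ under $\mathrm dx'/x'$. Bound the product of the factors in $h$ and $h'$ by the mean of their squares, and use $1/(1+r)\geq1/2+(1-r)/4$. This gives
\[
\mathrm{var}(O)\leq4\int_\delta^a(1+h^2)^2e^{-h^2/2}\int_0^1\frac{\log(1/r)}{(1-r)^{1/2}}\,e^{-h^2(1-r)/4}\dd r\,\frac{\mathrm dx}x\leq CI_a,
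\]
because the inner integral is at most $C(1+h^2)^{-3/2}$. The lower bound follows from $\pr(O>0)\geq E(O)^2/E(O^2)$.

For the upper bound, let $B'(w)=wB(1/w)$, which is a Brownian motion, and put
\[
O'=\int_0^{2/\delta}\{1+B'(w)^2/w\}1\{B'(w)\geq w\beta(1/w)\}\dd w/w .
\]
Then $E(O')\leq CI(\delta/2,\beta)$. If a crossing occurs, there is a first $w_0\in[1/a,1/\delta]$ with $B'(w_0)\geq w_0\beta(1/w_0)$, since $\beta$ is lower semicontinuous. Let $z=B'(w_0)/w_0^{1/2}\geq0$ and $1\leq w/w_0\leq1+1/(1+z^2)$. By the strong Markov property, the event $B'(w)/w\geq B'(w_0)/w_0$ has conditional probability at least $\bar\Phi(1)$. On this event, $B'(w)\geq w\beta(1/w)$ and $B'(w)^2/w\geq z^2$. Given a crossing, $O'$ thus has conditional expectation at least
\[
\bar\Phi(1)(1+z^2)\log\{1+1/(1+z^2)\}\geq\bar\Phi(1)\log2 .\qedhere
\]
\end{proof}

Call a sequence of boundaries on $(0,\infty)$ remote if $I(\delta,\beta)\to0$ for every $\delta>0$.

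\begin{lemma}\label{lem:Pois}
Let $\Pi$ be a Poisson process of unit rate, let $\Lambda\to\infty$, and put $X(x)=\pm\Lambda^{-1/2}\{\Pi(\Lambda x)-\Lambda x\}$, with either sign. Let $\beta$ be a sequence of boundaries.

{\rm(a)} If $\beta$ is remote, then $I[\delta,\{\beta(x)-Kx^{1/4}\}_+]\to0$ for all $\delta,K>0$.

{\rm(b)} If $\beta$ is remote, then $\pr\{|X(x)|\leq\beta(x)-Kx^{1/4}\text{ for all }x\geq\delta\}\to1$ for all $\delta,K>0$. In any case, $\sup_{x\geq\delta}|X(x)|/x=O_P(1)$.

{\rm(c)} If $\pr\{X(x)\geq\beta(x)+3\text{ for some }x\geq\delta\}\to0$ for all $\delta>0$, then $\beta$ is remote.
\end{lemma}

\begin{proof}
Let $\beta$ be remote. On $[x/2,x]$ we have $h\leq2^{1/2}h(x)$, so $I(\delta/2,\beta)\geq\chi\{2^{1/2}h(x)\}\log2$ for $x\geq\delta$. Hence $h_\star=\inf_{x\geq\delta}h(x)\to\infty$, and eventually $\beta\geq\max(x^{1/2},4K^2)$ on $[\delta,\infty)$. There, $\tilde\beta=\beta-K\beta^{1/2}$, taken infinite where $\beta$ is, is a boundary satisfying $\beta/2\leq\tilde\beta\leq\beta-Kx^{1/4}$. Moreover $\tilde h=\tilde\beta/x^{1/2}$ satisfies
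\[
\tilde h^2\geq h^2-2Kh^{3/2}x^{-1/4}.
\]
Where $h\leq x^{1/6}$, it follows that $\chi(\tilde h)\leq e^K\chi(h)$. Elsewhere, $\chi(\tilde h)\leq\chi\{(x^{1/6}\vee h_\star)/2\}$. By dominated convergence $I(\delta,\tilde\beta)\to0$, which proves (a).

By the strong approximation of Koml\'os et al.\ (1975), in the form used by Kurtz (1978), $\Pi$ can be coupled with a Brownian motion $B_0$ so that $\sup_{t\geq0}|\Pi(t)-t-B_0(t)|/\log(2+t)<\infty$ almost surely. After rescaling, there is a Brownian motion $B$ such that, for every $\delta>0$,
\[
\pr\{|X(x)-B(x)|\leq x^{1/4}\text{ for all }x\geq\delta\}\to1 .
\]
This gives the last claim of (b). The first follows by applying the upper bound of Lemma~\ref{lem:BM} to $\pm B$ and to the boundary $\tilde\beta$ constructed with $(\delta/2,K+1)$. Under the hypothesis of (c), the coupling and the lower bound of Lemma~\ref{lem:BM} show that $\beta+3+x^{1/4}$ is remote. Part (a), with $K=1+3\delta^{-1/4}$, then gives $I(\delta,\beta)\to0$.
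\end{proof}

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Step 1: reduction and notation.} By Lemma~\ref{lem:rep}, $\av Y/s$ converges to $\mathcal N(0,1)$. If $W/s$ has the same limit, the nonnegative variable $\arctan(W/s)-\arctan(\av Y/s)$ has expectation tending to zero, and tightness gives $\Delta=o_P(s)$. The converse is immediate. We must therefore show that \eqref{eq:test} is equivalent to $\Delta=o_P(s)$. By passing to subsequences, we may suppose either that $s\to0$ or that $s\geq s_0>0$; constants may depend on $s_0$.

Put $\bar s=s\wedge1$, $\omega=(1+s^2)^{1/2}$ and
\[
U(t)=Y(t)-Y(v),\qquad R=\av{e^U},\qquad A=\av{g(U)}=R-1-\av U .
\]
Then $\Delta=\log R-\av U$ and $\av U=\av Y-Y(v)=O_P(s)$. Define
\[
b(u)=\log\{1+\bar s/q(u)\},\qquad\beta(x)=b\{(N+v)x\}/\omega .
\]
The function $\beta$ is a boundary, and \eqref{eq:test} says exactly that it is remote.

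Extend the Poisson process to negative depths. The two processes $x\mapsto U\{v\pm(N+v)x\}/\omega$ are of the form considered in Lemma~\ref{lem:Pois}, with $\Lambda=N(N+v)\to\infty$. For the minus sign we use the version that is right-continuous in $x$, which almost surely changes no integral against $\mu$. Given $\delta\in(0,1/2)$, put $x(t)=|t-v|/(N+v)$. Call $t$ far if $x(t)\geq\delta$, and near otherwise. By Doob's inequality, the supremum $U^\star$ of $|U|$ over near depths satisfies
\begin{equation}\label{eq:doob}
E(U^{\star2})\leq8\delta\omega^2 .
\end{equation}

\emph{Step 2: far depths.} We show that \eqref{eq:test} implies, for all $\delta$ and $K'>0$,
\begin{equation}\label{eq:far}
F=\int_{\rm far}\{1+x(t)\}e^{|U(t)|}\mu(\mathrm dt)=o_P(\bar s\,e^{-K'\omega}).
\end{equation}
Consider the event on which, for all far $t$,
\[
|U(t)|\leq b(|t-v|)-K\omega x(t)^{1/4},\qquad|U(t)|\leq K\omega x(t).
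\]
By Lemma~\ref{lem:Pois}(b), the lower limit of its probability tends to one as $K\to\infty$. Take $K\delta^{1/4}\geq\log2$ and put $P(t)=q(|t-v|)$. On this event, every far $t$ satisfies $b(|t-v|)\geq\log2$, so that $P(t)\leq\bar s$ and $\exp\{b(|t-v|)\}\leq2\bar s/P(t)$.

Let $r_m=2^m\delta$. On the set where $r_m\leq x(t)<2r_m$, we obtain $e^{|U|}\leq\min(\alpha_m/P,\Gamma_m)$, with
\[
\alpha_m=2\bar s\exp(-K\omega r_m^{1/4}),\qquad\Gamma_m=\exp(2K\omega r_m).
\]
The definition of $q$ gives $\mu(P\leq p)\leq p$ for all $p\geq0$. The integral of $e^{|U|}$ over this set is therefore at most
\[
\int_0^{\bar s}\min(\alpha_m/p,\Gamma_m)\dd p\leq\alpha_m\{1+\log_+(\bar s\,\Gamma_m/\alpha_m)\}.
\]
Since $\omega\geq1$, summation yields
\[
F\leq2\bar s\sum_{m\geq0}(1+2r_m)(1+2K\omega r_m+K\omega r_m^{1/4})e^{-K\omega r_m^{1/4}}\leq\bar s\exp(-K\omega\delta^{1/4}/2)
\]
for all $K$ above a threshold depending only on $\delta$. As $K$ is arbitrarily large, \eqref{eq:far} follows.

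\emph{Step 3: sufficiency.} Assume \eqref{eq:test}. Suppose first that $s\to0$. We have $\Delta=\log(1+\av U+A)-\av U\leq A$, and far depths contribute at most $F=o_P(s)$ to $A$. Eventually every near $t$ satisfies $|t-v|\leq N$ and $t\leq3\delta N$. As $g(y)\leq y^2$ for $|y|\leq1$, the Poisson moment generating function gives
\[
E[g\{U(t)\}]\leq e^{|t-v|/N}-1\leq2|t-v|/N .
\]
By the Cauchy--Schwarz inequality, the contribution of near depths to $A$ has expectation at most
\[
\frac2N\Big\{v+\int_0^{3\delta N}G(t)\dd t\Big\}\leq2s^2+2(3\delta)^{1/2}s .
\]
Letting $\delta\to0$ shows that $\Delta=o_P(s)$.

If $s\geq s_0$, use $R\leq e^{U^\star}+F\leq e^{U^\star+F}$ and $|\av U|\leq U^\star+F$. Then $\Delta\leq2U^\star+2F$. Since $\omega\leq Cs$, the conclusion follows from \eqref{eq:doob} and \eqref{eq:far} on letting $\delta\to0$.

\emph{Step 4: a consequence of normality.} Assume now that $\Delta=o_P(s)$. We claim that
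\begin{equation}\label{eq:A}
\log(1+A)=o_P(s).
\end{equation}
If $s\to0$, then $A=\Delta+g(\Delta+\av U)=o_P(s)+O_P(s^2)$, as required.

Let $s\geq s_0$. The variable $Y(t)-\av Y$ is $-1/N$ times the compensated Poisson integral of $1_{[0,t]}-G$. Its variance is $D(t)/N$, where $D(t)=\|1_{[0,t]}-G\|^2$. Suppose that, for some $\eta>0$, the set $J=\{t:D(t)\geq\eta v\}$ has $\mu(J)\geq\eta$ along a subsequence. By \eqref{eq:stein} and $\bar\Phi(1)>1/8$, eventually
\[
\pr\{Y(t)-\av Y\geq\eta^{1/2}s\}\geq1/8\qquad\text{for all }t\in J.
\]
With probability at least $1/16$, the inequality $Y(t)-\av Y\geq\eta^{1/2}s$ then holds on a set of $\mu$-mass at least $\eta/16$. In that case \eqref{eq:gap} gives $\Delta\geq\log\{1+\eta g(\eta^{1/2}s)/16\}\geq c_\eta s$, with $c_\eta>0$, which is a contradiction.

There are therefore depths $t^\ast$ with $D(t^\ast)=o(v)$. The triangle inequality gives $|t^{\ast1/2}-v^{1/2}|\leq D(t^\ast)^{1/2}$, and then
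\[
D(v)^{1/2}\leq D(t^\ast)^{1/2}+|t^\ast-v|^{1/2}=o(v^{1/2}).
\]
Thus $\av U$, which has mean zero and variance $D(v)/N$, is $o_P(s)$. Since $1+A=e^{\Delta+\av U}-\av U\leq\exp(\Delta+2|\av U|)$, \eqref{eq:A} follows.

\emph{Step 5: necessity.} Define $b_\pm$ and $\beta_\pm$ like $b$ and $\beta$, with $q_\pm(u)=\pr\{\pm(S-v)\geq u\}$ in place of $q$. Fix a sign and let
\[
\tau=\inf\{u\geq\delta(N+v):U(v\pm u)\geq b_\pm(u)+3\omega\}.
\]
If $\tau<\infty$, the inequality holds at $\tau$, by right-continuity of the process and monotonicity of $b_\pm$. In particular $q_\pm(\tau)>0$.

A Poisson distribution has a median within distance one of its mean (Choi, 1994). By the strong Markov property, for each $u\geq\tau$ the event $U(v\pm u)\geq U(v\pm\tau)-1$ has conditional probability at least $1/2$. With conditional probability at least $1/3$, it therefore holds on a set of depths of $\mu$-mass at least $q_\pm(\tau)/4$. Since $3\omega-1\geq2\omega\geq2$, and $g(y)\geq e^y/2$ for $y\geq2$, we then have
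\[
A\geq q_\pm(\tau)\exp\{b_\pm(\tau)+2\omega\}/8\geq\bar s\,e^{2\omega}/8 .
\]
The right-hand side is at least $0.9s$ if $s\leq1$, and at least $e^s/2$ if $s\geq1$. In both cases $\log(1+A)\geq s/2$. By \eqref{eq:A},
\[
\pr(\tau<\infty)\leq3\,\pr\{\log(1+A)\geq s/2\}\to0 .
\]
Lemma~\ref{lem:Pois}(c) shows that $\beta_+$ and $\beta_-$ are remote, and hence so is their minimum. Since $q\leq2\max(q_+,q_-)$, we have $\beta\geq\min(\beta_+,\beta_-)-\log2$. By Lemma~\ref{lem:Pois}(a), $\beta$ is remote, which is \eqref{eq:test}.

\emph{Step 6: the variance estimate.} Assume \eqref{eq:test}. Let $\hat\mu(\mathrm dt)=e^{U(t)}\mu(\mathrm dt)/R$ and $\hat G(t)=\hat\mu[t,\infty)$. As in Appendix 1, $\hZ\hat G(T_i)=\sum_{k>i}(x_{k-1}-x_k)(\varphi_k-\varphi_i)$, so that
\[
\hat v=\frac1N\int\hat G^2\dd M=\iint\frac{M(t\wedge t')}N\,\hat\mu(\mathrm dt)\hat\mu(\mathrm dt').
\]
Since $Nv\to\infty$, the law of large numbers gives $\sup_{t\geq0}|M(t)/N-t|/(v+t)=o_P(1)$. It is thus enough to prove that $\|\hat G\|^2/v\to1$ in probability.

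Write $G=G_0+G_1$ and $\hat G=\hat G_0+\hat G_1$ for the tail functions of the near and far parts of $\mu$ and $\hat\mu$. As $R\geq e^{\av U}$ and $\av U=O_P(s)$, \eqref{eq:far} gives $F\max(1,1/R)=o_P(\bar s)$. By Minkowski's inequality and $t\leq(N+v)\{1+x(t)\}$,
\[
\max(\|G_1\|,\|\hat G_1\|)\leq(N+v)^{1/2}F\max(1,1/R)=o_P(v^{1/2}),
\]
because $\bar s^2(N+v)\leq2v$. If $s\to0$, then $R\to1$ in probability and $e^{-U^\star}G_0\leq R\hat G_0\leq e^{U^\star}G_0$, where $U^\star$ is controlled by \eqref{eq:doob}. If $s\geq s_0$, the near part of $\hat\mu$ has mass $1-o_P(1)$ and is supported within $C\delta v$ of $v$, so $\|\hat G_0\|^2/v$ is within $C\delta+o_P(1)$ of one. In both cases the result follows on letting $\delta\to0$.

\section*{Appendix 4}
\subsection*{Proof of Corollary \ref{cor:fixed}}

Here $v$ is fixed and $s\to0$, so the central limit theorems for $\hZ$ and $\log\hZ$ are equivalent. For $u>v$ we have $q(u)=G(u+v)$. If \eqref{eq:test} holds, its integral is finite for some $N$. For large $u$, $b(u)\leq2|\log q(u)|$, so $\chi\{h(u)\}\geq\exp[-2N\{\log q(u)\}^2/u]$. The integral in (i) is then finite with $K=4N$.

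Conversely, suppose that the integral in (i) is finite. Its part over $[t/2,t]$ tends to zero, so $|\log G(t)|/t^{1/2}\to\infty$ by monotonicity. For large $N$ and all $u\geq\delta N$, it follows that $b(u)\geq|\log q(u)|-\log(1/s)\geq|\log q(u)|/2$. As $\chi(h)\leq Ce^{-h^2/4}$, for $N\geq16K$ the integral in \eqref{eq:test} is at most a constant times the tail beyond $\delta N$ of the integral in (i), and tends to zero. If $E^\pi(L^{1+\lambda})<\infty$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
G(t)\leq\pr(T\geq t)=\frac1Z\int_0^{e^{-t}}\varphi(x)\dd x\leq\big[E^\pi\{(L/Z)^{1+\lambda}\}e^{-\lambda t}\big]^{1/(1+\lambda)},
\end{equation}
so $G$ decays exponentially and the integral converges.

For (ii), put $t_0=\log(1/\eps)$, and let $\hZ'$ be the complete sum with $\psi$ replaced by $\psi\wedge\psi(t_0)$. This bounded likelihood has evidence $\int_\eps^1\varphi(x)\dd x+\eps\psi(t_0)$ and asymptotic variance $V_\eps$. Part (i) applies to it unless it is constant, in which case $\hZ'$ is exact and $V_\eps=0$. The sums $\hZ'$ and $\hZ_j+x_j\psi(t_0)$ differ only in the terms with index between $j$ and $M(t_0)$, whence
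\[
|\hZ_j+x_j\psi(t_0)-\hZ'|\leq N^{-1}|M(t_0)-j|\,|\psi(T_j)-\psi(t_0)|=o_P(N^{-1/2}).
\]
Since $x_j=\eps+O(1/N)$, the result follows.

\section*{Appendix 5}
\subsection*{Proof of Theorem \ref{thm:rate}}

Let $0<\lambda\leq1/2$ and $u\geq0$. Since $E^\pi\{(L/Z)^{1+\lambda}\}=E^{\rm post}(e^{\lambda\ell})$, \eqref{eq:B} and \eqref{eq:holder} give $\pr(S\geq H+u)\leq\exp(\sigma^2\lambda^2-\lambda u/2)$. The inequality $x\varphi(x)\leq Z$ shows that $T\geq\ell=\log\{\psi(T)/Z\}$. Hence
\[
E(e^{-\lambda S})=(1+\lambda)E(e^{-\lambda T})\leq(3/2)\exp(\sigma^2\lambda^2-\lambda H).
\]
Together with Markov's inequality, these bounds yield
\[
\pr(|S-H|\geq u)\leq3\exp(\sigma^2\lambda^2-\lambda u/2).
\]
Taking $\lambda=1/(2\sigma)$ gives $|v-H|\leq2E|S-H|\leq24e^{1/4}\sigma\leq31\sigma$. Integration also gives
\begin{equation}\label{eq:mgf}
E(e^{\alpha|S-H|})\leq1+12(\alpha/\lambda)e^{\sigma^2\lambda^2}\qquad(0<\alpha\leq\lambda/4).
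\end{equation}
Now put $U(t)=Y(t)-Y(H)$, so that $E(W)=E\log\av{e^U}$. For $0<\alpha\leq1$, the Poisson moment generating function satisfies $E\exp\{\alpha NU(t)\}\leq\exp(N\alpha^2|t-H|)$.

If $N\geq8\sigma$, apply Jensen's inequality and \eqref{eq:mgf}, with $\lambda=1/(2\sigma)$ and $\alpha=1/N$:
\[
E(W)\leq\log E(e^{|S-H|/N})\leq31\sigma/N .
\]

If $N<8\sigma$, take $\lambda=(N\sigma^2)^{-1/3}/2$ and $\alpha=\lambda/4$. On each side of $H$, the process $\exp\{\alpha NU(t)-N\alpha^2|t-H|\}$ is a supermartingale in $|t-H|$ that starts at one. By the maximal inequality, the supremum $\zeta$ of its logarithm over both sides has $E(\zeta)\leq2$. Since $U(t)\leq\alpha|t-H|+\zeta/(\alpha N)$, \eqref{eq:mgf} gives
\[
E(W)\leq\frac2{\alpha N}+\log4+\sigma^2\lambda^2=16.25\Big(\frac\sigma N\Big)^{2/3}+\log4\leq22\Big(\frac\sigma N\Big)^{2/3}\leq\frac{44\sigma}N .
\]
This proves the bound on the bias. The bound on the distance follows from \eqref{eq:sandwich}, because $\min\{\sigma,(N\sigma^2)^{1/3}\}\geq1$.

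\section*{Appendix 6}
\subsection*{Proof of Lemma \ref{lem:B}}

Let $f=\log L$ and $\kappa(p)=\log E^\pi(L^p)$. The left-hand side of \eqref{eq:B} is $\kappa(1+\lambda)-\kappa(1)-\lambda\kappa'(1)$, and $H=\kappa'(1)-\kappa(1)$. In cases (i) and (ii), $f$ lies below an affine function, so $\kappa$ is finite and smooth on $(0,\infty)$.

In case (i), an affine change of variables makes $\pi$ standard Gaussian. Suppose first that $f$ is Lipschitz. The variational formula of Bou\'e \& Dupuis (1998) and Borell (2000) states that
\[
\frac{\kappa(p)}p=\sup_aE\Big\{f\Big(B_1+\int_0^1a_t\dd t\Big)-\frac1{2p}\int_0^1|a_t|^2\dd t\Big\},
\]
where $B$ is a $d$-dimensional Brownian motion and $a$ ranges over adapted square-integrable drifts. The expectation is jointly concave in $(a,p)$, so $\kappa(p)/p$ is concave; this is the property found by Chen (2023). A general concave $f$ is almost everywhere the decreasing limit, as $k\to\infty$, of the concave Lipschitz functions $\sup_{\theta'}\{f(\theta')-k|\theta-\theta'|\}$. Concavity of $\kappa(p)/p$ passes to the limit by dominated convergence. The derivative of $\kappa(p)/p$ at one is $H$, so $\kappa(1+\lambda)\leq(1+\lambda)\{\kappa(1)+\lambda H\}$. The left-hand side of \eqref{eq:B} is thus at most $H\lambda^2$.

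In case (ii), set $f=-\infty$ outside the body. Then $p^de^{\kappa(p)}$ is proportional to $\int\exp\{pf(z/p)\}\dd z$, and $pf(z/p)$ is jointly concave in $(z,p)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $\kappa(p)+d\log p$ is concave. The left-hand side of \eqref{eq:B} is therefore at most $d\{\lambda-\log(1+\lambda)\}\leq d\lambda^2$.

In case (iii), the left-hand side of \eqref{eq:B} is $d$ times its value for one coordinate. The latter is bounded on $[-1/2,1/2]$ and is $O(\lambda^2)$ at zero.

\section*{Appendix 7}
\subsection*{Proof of Theorem \ref{thm:sharp}}

Constants now depend on $(\pi_1,L_1)$. As $H=dH_1$, Theorem~\ref{thm:rate} gives $v/d\to H_1$ and both upper bounds. By \eqref{eq:sandwich}, it remains to prove that $E(W)\geq c\min(\rho,\rho^{2/3})$, where $\rho=d^{1/2}/N$.

Let $1\leq y\leq d^{1/3}$ and $u=(dy)^{1/2}$. Under the posterior, $\ell-H$ is a sum of $d$ independent, identically distributed, centred and nondegenerate variables with an exponential moment. Cram\'er's theorem on moderate deviations (Petrov, 1975, Chapter VIII) states that the tail of the standardised sum is within constant factors of $\bar\Phi(x)$, uniformly for $0\leq x=O(d^{1/6})$ and large $d$. Since $S+\mathcal E=T\geq\ell$,
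\[
\pr(S\geq H+u)\geq\pr(\ell\geq H+2u)-e^{-u}\geq e^{-Cy}-e^{-u},
\]
where $u\geq d^{1/3}y$. The density of $T$ is $e^{\ell-t}$, so
\[
\pr(S\leq H)\geq\pr(T\leq H)\geq\pr(\ell\leq H-d^{1/2})-\exp(-d^{1/2})\geq c .
\]
For large $d$, both $[0,H]$ and $[H+u,\infty)$ thus have $\mu$-mass at least $e^{-C_1y}$, for a constant $C_1$.

Let $X_-$ and $X_+$ be the averages of $Y$ under $\mu$ conditioned on these two sets. Both have mean zero, and $X_+-X_-$ is the sum of $Y(H+u)-Y(H)$ and a variable independent of it. The atoms of a Poisson distribution with mean $Nu\geq1$ are at most $(2eNu)^{-1/2}$. Hence
\begin{equation}\label{eq:anti}
\pr\{|X_+-X_-|\geq(u/N)^{1/2}/15\}\geq1-(2e)^{-1/2}(1+2/15)\geq1/2 .
\end{equation}
Jensen's inequality on each set gives $W\geq\max(X_+,X_-)-C_1y$. Therefore
\[
E(W)\geq E|X_+-X_-|/2-C_1y\geq\rho^{1/2}y^{1/4}/60-C_1y .
\]
Fix $\gamma\in(0,1]$ with $\gamma^{1/4}/60>C_1\gamma$. If $\gamma\rho^{2/3}\geq1$, the choice $y=\gamma\rho^{2/3}\leq d^{1/3}$ is allowed, and gives $E(W)\geq c\rho^{2/3}$.

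Otherwise $\rho\leq\gamma^{-3/2}$, and we take $y=1$. By \eqref{eq:gap} and convexity of $g$,
\[
\Delta\geq\log\{1+e^{-C_1}\max_\pm g(X_\pm-\av Y)\}\geq c\min(1,|X_+-X_-|^2),
\]
because one of the numbers $|X_\pm-\av Y|$ is at least $|X_+-X_-|/2$. Then \eqref{eq:anti} gives $E(W)=E(\Delta)\geq c\rho$, which completes the proof.

\end{document}
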